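# The price of evidence in logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hammer, Kogan, Simeone and Szedmák found experimentally that *strong* patterns, whose coverage is maximal under inclusion, classify better than *prime* patterns, whose sets of literals are minimal. We determine how far this finding can be turned into a guarantee. Observations are drawn at random and labelled without error by a target that depends on $k$ of $n$ binary attributes. A classifier may be any function of all the patterns of a given type, computed from the whole data set on all attributes.

Fix a non-constant target that is neither a term nor a clause, and a sufficiently small error. Under worst-case distributions, $O(\log n)$ observations suffice with prime patterns, while strong patterns require $\Theta(n)$ and maximum patterns require $2^{n/2+o(n)}$. For $7\le k\le\log_2 n$ and small error $\varepsilon$, the worst target costs $\Theta(2^kn/\varepsilon)$ observations with strong patterns, against $O((2^k+k\log n)/\varepsilon)$ with prime ones.

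For the exclusive-or of two uniform bits, accompanied by $N$ attributes independent of them, we find a sharp threshold at $4(\ln 2)^2N/\ln N$ observations. Above it, strong patterns recover the target with high probability, whatever the distribution of those attributes. Below it, for a suitable distribution and a growing sample, with high probability every classifier built from strong patterns has error exactly $1/2$.

*Keywords:* Strong patterns; Maximum patterns; Sample complexity; Irrelevant attributes; Boolean functions

## 1. Introduction

The logical analysis of data (LAD) [7,5] explains a set of positive and negative binary observations by means of patterns, i.e., conjunctions which hold at some observations of one sign and at none of the other. A data set has many patterns, and one must decide which of them to use.

Hammer, Kogan, Simeone and Szedmák [10] compared patterns by simplicity, selectivity and evidence, and described the resulting types of Pareto-optimal patterns. Their experiments on seven data sets favoured evidence over simplicity. They also suggested making the number of covered observations as large as possible, an idea developed in the *maximum patterns* of Bonates, Hammer and Kogan [4]. We show that in the worst case each of these two steps, from simplicity to evidence and from inclusion to cardinality, increases exponentially the number of observations needed. The loss comes from the type of the patterns itself. No way of selecting, weighting or combining them avoids it, even if the target is known.

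Earlier statistical studies of LAD give upper bounds on the generalization error (Anthony [1]), or estimate how much data is needed for deceptive patterns to disappear (Haraguchi et al. [11]). The closest precedent for our results is Haussler's [13] comparison of the most specific conjunction with a short one, when the target is a single term. His sample bound is linear in the number of attributes for the former and logarithmic for the latter; see also [14]. That comparison concerns selectivity. It says nothing against evidence, since for such a target the short term is itself strong. We know of no earlier lower bound for classifiers built from strong or maximum patterns.

Section 2 defines the model, and Section 3 collects the upper bounds that follow from Occam's razor. In Section 4, we show that strong patterns need linearly many observations for every target other than a constant, a term or a clause, and we determine the worst-case dependence on the number of relevant attributes. Section 5 finds the exact exponent for maximum patterns. The hard distributions in these two sections correlate the irrelevant attributes with the label. In Section 6, we remove this correlation and obtain a sharp threshold for strong patterns.

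## 2. Notation and terminology

We follow the terminology of [10]. A data set is a pair $(T,F)$ of disjoint subsets of $\{0,1\}^n$, the positive and the negative observations. A *term* is a conjunction of literals, and is identified with the subcube that it covers. A *clause* is the negation of a term. The *hull* $[S]$ of a non-empty set $S$ is the term consisting of all the literals true throughout $S$. Unit vectors are denoted by $e_j$.

A *positive pattern* is a term $P$ that covers some point of $T$ and no point of $F$. Its *coverage* $\mathrm{Cov}(P)$ is the set of observations it covers. Negative patterns are defined symmetrically. A pattern $P$ is

- *prime* if deleting any one of its literals leaves a term which is not a pattern;
- *spanned* if $P=[\mathrm{Cov}(P)]$;
- *strong* if no pattern has a coverage properly containing $\mathrm{Cov}(P)$;
- *maximum* if, for some $X\in\mathrm{Cov}(P)$, no pattern covering $X$ covers more observations than $P$.

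Maximum patterns are strong. A *theory* is a disjunction of positive patterns that covers $T$.

We use three facts from [10]. First, a pattern can be made prime by deleting literals (Algorithm 1). Second, its coverage is contained in that of a strong spanned pattern, and in that of a strong prime pattern (Remark 4.9). Third, a positive pattern $P$ is strong if and only if $[\mathrm{Cov}(P)\cup\{X\}]$ meets $F$ for every $X\in T\setminus\mathrm{Cov}(P)$ (Theorem 4.8).

**Example 2.1.** The labels in Table 1 are given by $x_1\oplus x_2$. The patterns $\bar x_1x_2$ and $x_1\bar x_2$ are prime, but the only strong patterns are $[T]=\bar y_3\bar y_4$ and $[F]=\bar y_1\bar y_2$.

Table 1. A data set whose strong patterns omit the relevant attributes

| | $x_1$ | $x_2$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|---|---|
| $T$ | 0 | 1 | 1 | 0 | 0 | 0 |
| $T$ | 1 | 0 | 0 | 1 | 0 | 0 |
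| $F$ | 0 | 0 | 0 | 0 | 1 | 0 |
| $F$ | 1 | 1 | 0 | 0 | 0 | 1 |

Let $g$ be a Boolean function of $k$ variables. We call $g$ *elementary* if it is a constant, a term or a clause. A *copy* of $g$ is a function $f$ on $\{0,1\}^n$ obtained by applying $g$ to $k$ distinct attributes. A *sample* consists of $m$ independent draws from a distribution $\mu$ on $\{0,1\}^n$, labelled by $f$. Its distinct points form the data set $(T,F)$.

A *classifier* is a map $h:\{0,1\}^n\to[0,1]$, and its *error* is $\mathbb E_{X\sim\mu}|h(X)-f(X)|$. The value $1/2$ can be read as "unclassified", at the cost of half an error, as in [10, Section 7]. A term *separates* two points if it covers exactly one of them.

**Definition 2.2.** Let $\mathcal K$ be a type of patterns. A classifier $h$ is *built from patterns of type $\mathcal K$* if $h(X)=h(Y)$ whenever no positive or negative pattern of $(T,F)$ of that type separates $X$ and $Y$. A *$\mathcal K$-learner* is any rule, possibly randomized, that assigns such a classifier to every sample.

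Theories and the weighted discriminants of [5,10] are of this form, as is any other function of the pattern values. Running time is not restricted. Note that the patterns are those of the whole data set, on all $n$ attributes.

**Definition 2.3.** The *sample complexity* $m_{\mathcal K}(g,n,\varepsilon)$ is the least $m_0$ such that some $\mathcal K$-learner has expected error at most $\varepsilon$ for every $m\ge m_0$, every copy of $g$, and every $\mu$.

Throughout, $0<\varepsilon<1$. We write $\mathcal S$ for the type "strong or spanned". It includes five of the six types of Pareto-optimal patterns in [10, Table 2], the exception being the prime patterns. A lower bound for $\mathcal S$ therefore holds for each of the five, and for all of them used together.

## 3. Upper bounds from Occam's razor

The following lemma is the argument of [3], stated for expected error.

**Lemma 3.1.** *Let $\mathcal H$ be a set of Boolean functions chosen before the sample is drawn. A learner that always returns a member of $\mathcal H$ agreeing with the sample has expected error at most $(1+\ln|\mathcal H|)/m$.*

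**Proof.** The probability that some member of $\mathcal H$ with error above $t$ agrees with the sample is at most $\min\{1,|\mathcal H|e^{-mt}\}$. Integrate over $t\ge0$. □

**Theorem 3.2.** *Let $g$ be a function of $k\ge1$ variables having a DNF with at most $s$ terms, where $s\ge1$, and let $n\ge\max\{k,2\}$. Then $m_{\mathcal K}(g,n,\varepsilon)$ is*

(i) *$O((2^k+k\log n)/\varepsilon)$ for prime patterns;*

(ii) *$O(sn/\varepsilon)$ for strong, spanned, strong prime and strong spanned patterns;*

(iii) *$O(k\log n/\varepsilon)$ for strong and for maximum patterns, if $g$ is elementary.*

**Proof.** Choose a copy $f'$ of $g$ that agrees with the sample. The terms of its DNF which meet $T$ form a theory.

For (i), make these patterns prime. The resulting theory depends on at most $k$ attributes, and there are at most $n^k2^{2^k}$ such functions.

For (ii), replace each pattern by one of the required type with at least the same coverage. There are at most $(3^n+1)^s$ disjunctions of at most $s$ terms.

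For (iii), let $g$ be a term. If $T\ne\emptyset$, then $f'$ is a pattern covering all of $T$, hence a maximum pattern, and we return it. Otherwise we return $0$. There are at most $n^k+1$ possible outputs. Clauses are symmetric, and constants are trivial.

In each case Lemma 3.1 gives the bound. □

## 4. Lower bounds for strong patterns

### 4.1. Hidden pairs

We adapt the random labelling argument of Ehrenfeucht et al. [8]. In our version the target is fixed, and it is the support of the distribution that is random.

Fix a copy $f$ of $g$, and $2D$ distinct points $X_j^0,X_j^1$ ($j=1,\dots,D$) with $f(X_j^c)=c$. We call them the *hidden pairs*. Let $\nu$ be a distribution on the other points, and let $0<p\le 1/(2D)$. For $\sigma\in\{0,1\}^D$, let $\mu_\sigma$ give mass $p$ to each $X_j^{\sigma_j}$ and distribute the remaining mass according to $\nu$. A pair is *missed* if neither of its points is drawn.

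**Lemma 4.1.** *Suppose that, for all $\sigma$ and $j$, with probability at least $\beta$ a sample of size $m$ from $\mu_\sigma$ misses pair $j$ and has no pattern of type $\mathcal K$ separating this pair. Then every $\mathcal K$-learner has expected error at least $\beta Dp/2$ under some $\mu_\sigma$.*

**Proof.** Choose $\sigma$ uniformly at random. A sample that misses pair $j$ is equally likely for both values of $\sigma_j$. Given such a sample and the classifier $h$, the bit $\sigma_j$ is therefore still uniform. If the pair is not separated, then $h(X_j^0)=h(X_j^1)$, and the expected loss at $X_j^{\sigma_j}$ is $1/2$. Thus each pair contributes at least $\beta p/2$ to the average expected error. □

**Corollary 4.2.** *Let $m_1\ge D$. For $m\ge m_1$, put $p=1/(2m)$. Suppose that for all such $m$ and all $\sigma$ and $j$, there is an event of probability at least $3/4$ on which pair $j$, if missed, is separated by no pattern of type $\mathcal K$. Then*
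$$m_{\mathcal K}(g,n,\varepsilon)\ge \frac{D}{16\varepsilon}\qquad\text{for all }\varepsilon\le\frac{D}{32m_1}.$$

**Proof.** A pair is missed with probability at least $1-mp=1/2$. Lemma 4.1 applies with $\beta=1/4$, and gives expected error at least $D/(16m)$. This exceeds $\varepsilon$ at $m=\lceil D/(16\varepsilon)\rceil-1$, which is at least $m_1$. □

### 4.2. A dichotomy

**Lemma 4.3.** *If $g$ is not elementary, then there are an index $i$, true points $a,a'$ and false points $b,b'$ of $g$ such that $a$ and $b$ differ only in coordinate $i$, while $a'_i\ne a_i$ and $b'_i\ne b_i$.*

**Proof.** It suffices to find a variable on which $g$ depends and which is constant neither on $g^{-1}(1)$ nor on $g^{-1}(0)$. Suppose there is none.

If one variable is constant on $g^{-1}(1)$ and one is constant on $g^{-1}(0)$, then two half-cubes cover the cube. They must be complementary, and so $g$ is a literal. Otherwise, all the variables on which $g$ depends are constant on the same set $g^{-1}(c)$. That set is then a subcube, and $g$ is a term or a clause. Both cases contradict the assumption. □

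**Theorem 4.4.** *If $g$ is not elementary, $n\ge k+25$ and $\varepsilon\le1/32$, then*
$$m_{\mathcal S}(g,n,\varepsilon)\ge\frac{n-k-4}{16\varepsilon}.$$

**Proof.** Write points as $(x,y)\in\{0,1\}^k\times\{0,1\}^{n-k}$, and let $f(x,y)=g(x)$. Take $i,a,a',b,b'$ from Lemma 4.3, and put $m_1=D=n-k-4$. The hidden pairs are $(b,e_j),(a,e_j)$ for $j\le D$. Let $\nu$ be uniform on the four *anchors*
$$(a,e_{D+1}),\quad(a',e_{D+2}),\quad(b,e_{D+3}),\quad(b',e_{D+4}).$$
For $m\ge D\ge21$, all the anchors are drawn with probability at least $1-4(7/8)^m\ge3/4$. Assume that they are.

Every observation has a $y$-attribute that equals $1$ at no other observation. Hence $[T]$ and $[F]$ are patterns, and every strong pattern covers all the observations of its sign. In particular, it covers two anchors that differ in $x_i$. It therefore contains no literal of $x_i$, and separates no hidden pair.

If pair $j$ is missed, every spanned pattern contains $\bar y_j$, and covers neither point of the pair. Corollary 4.2 completes the proof. □

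Together with Theorem 3.2, this settles the dependence on $n$ for strong patterns. For a fixed target and fixed $\varepsilon\le 1/32$, it is $O(\log n)$ if the target is elementary, and $\Theta(n)$ otherwise.

### 4.3. Dependence on the number of relevant attributes

Theorem 3.2(ii) charges $n$ observations for every term. We now show that this product can be necessary. Placing many copies of the last construction side by side is not enough, since a pattern stretching across several copies could be strong and still contain $x_i$. We prevent this by arranging the copies in a grid and putting guards between them.

**Theorem 4.5.** *For every $k\ge7$ there is a function $g_k$ of $k$ variables such that, for $n\ge2^k$ and $\varepsilon\le2^{-12}$,*
$$m_{\mathcal S}(g_k,n,\varepsilon)\ge 2^{k-11}n/\varepsilon.$$
*In this range, the largest sample complexity of strong patterns over all targets of $k$ variables is thus $\Theta(2^kn/\varepsilon)$.*

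**Proof.** Split the variables into an *address* $u\in\{0,1\}^{k-2}$, of Hamming weight $|u|$, and $x=(x_1,x_2)$. Define
$$g_k(u,x)=\begin{cases}x_1\oplus x_2&\text{if }|u|\equiv0\pmod 3,\\ 1&\text{if }|u|\equiv1\pmod 3,\\ 0&\text{if }|u|\equiv2\pmod 3.\end{cases}$$
Call $u$ a *row* if $|u|\equiv0\pmod 3$. Every two-dimensional subcube of addresses contains all three residues. The number $B$ of rows therefore satisfies $2^{k-4}\le B\le2^{k-2}$.

We use one irrelevant attribute $t_u$ for each row. The other $N=n-k-B\ge n/2$ irrelevant attributes $y_j$ are indexed by *columns*. For a row $u$ and a column $j$, put $G(u,j,x)=(u,x,e_u,e_j)$.

Reserve four rows $u_x$ and four columns $j_x$, indexed by $x\in\{0,1\}^2$. The hidden pairs are $G(u,j,00),G(u,j,01)$, for unreserved $u$ and $j$. Their number is
$$D=(B-4)(N-4)\ge2^{k-7}n.$$
Let $\nu$ be uniform on the following points, of which there are at most $5n$:

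- the *anchors* $G(u,j_x,x)$ and $G(u_x,j,x)$, for unreserved $u$ and $j$ and all $x$;
- the *guards* $(v,x,0,0)$, for all addresses $v$ that are not rows and all $x$.

Under any $\mu_\sigma$, each cell $(u,j)$ holds at most one point of the support.

Put $m_1=2^kn$, and fix a hidden pair, in cell $(u,j)$. Consider the event that all the guards, the four anchors of row $u$ and the four anchors of column $j$ are drawn. For $m\ge m_1$, it fails with probability at most $(2^k+8)e^{-2^k/10}<1/4$. Assume that it holds and that the pair is missed.

Let $P$ be a pattern covering a point of the pair. We claim that there is a pattern $Q$ such that $\mathrm{Cov}(P)\subseteq\mathrm{Cov}(Q)$, $Q$ covers two anchors differing in $x_2$, and $Q$ covers neither point of the pair.

*Case 1: $P$ contains the literal $y_j$.* Let $Q$ be the hull of the observations in column $j$ that have the sign of $P$. Since $Q$ contains $y_j$, it covers no observation outside this column. An observation of the opposite sign in the column is excluded by its row attribute. Thus $Q$ is a pattern. It covers two anchors differing in $x_2$, and it contains $\bar t_u$ because the pair is missed.

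*Case 2: $P$ does not contain $y_j$.* If $P$ contains $t_u$, put $A=\{u\}$. Otherwise $P$ contains no unnegated irrelevant attribute, and we let $A$ be the subcube of addresses allowed by $P$. In that event $P$ covers a guard at every non-row address in $A$. It cannot cover guards of both signs, so $A$ has dimension at most one.

In both events, $A$ consists of $u$ and at most one other address $v$, which is not a row, and every point of $\mathrm{Cov}(P)$ has its address in $A$. Let $Q$ be the hull of the observations that have the sign of $P$ and an address in $A$. An observation of the opposite sign at address $u$ is excluded by its column attribute. All the observations at $v$ are guards of one sign. If that sign is opposite to the sign of $P$, then $Q$ fixes the address to $u$. Thus $Q$ is a pattern. It covers two anchors of row $u$ differing in $x_2$, and it contains $\bar y_j$.

This proves the claim. If $P$ were spanned, it would be a subcube of $Q$, and could not cover a point of the pair. If $P$ is strong, then $\mathrm{Cov}(P)=\mathrm{Cov}(Q)$, so $P$ has no literal of $x_2$ and covers both points. Hence no pattern of type $\mathcal S$ separates the pair.

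Corollary 4.2 gives the lower bound. The matching upper bound is Theorem 3.2(ii) with $s=2^k$. □

## 5. Maximum patterns

The evidential preference of [10] compares coverages by inclusion. Comparing them by cardinality looks like a small change, but it invalidates the proof of Theorem 3.2(ii): the coverage of a pattern need not be contained in that of any maximum pattern.

**Theorem 5.1.** *Let $g$ be non-elementary, $n\ge k+8$, $\varepsilon\le2^{-12}$ and $r=\lfloor(n-k)/2\rfloor$. Then*
$$m_{\mathrm{maximum}}(g,n,\varepsilon)\ge\frac1{16\varepsilon}\left(\binom r{\lfloor r/2\rfloor}-2\right).$$

**Proof.** Write points as $(x,y,z)$, with blocks of lengths $k$, $r$ and $n-k-r\ge r$, and let $f(x,y,z)=g(x)$. Take $i,a,a',b,b'$ from Lemma 4.3.

Reserve two vectors $y^+,y^-$ of weight $\lfloor r/2\rfloor$. For each of the other $D=\binom r{\lfloor r/2\rfloor}-2\ge4$ vectors $y$ of this weight, form the hidden pair $(b,y,0),(a,y,0)$. Let $\nu$ give mass $0.05$ to each of the anchors $(a,y^+,0)$ and $(b,y^-,0)$. Let it spread mass $0.45$ uniformly over the positive points $(a',\mathbf 0,z)$, and mass $0.45$ uniformly over the negative points $(b',\mathbf 1,z)$. Call the points of these two families *heavy*, and the anchors and hidden points *light*.

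Put $m_1=100(D+1)\le125D$, and let $m\ge m_1$. Consider the event that both anchors, and at least $D+1$ distinct heavy points of each sign, are drawn. While at most $D\le2^{r-1}$ heavy points of a given sign have appeared, each draw gives a new one with probability at least $1/5$. The expected wait for an anchor is at most $21$ draws. The expected wait for the whole event is therefore at most $10(D+1)+42\le20(D+1)$. By Markov's inequality, the event has probability at least $4/5$. Assume that it holds.

Let $H\ge D+1$ be the number of heavy positive observations. The number of light positive observations is between $1$ and $D+1$. A positive pattern containing a literal of $x_i$ covers only heavy or only light observations, and hence at most $H$ observations.

Now take any light positive observation $(a,y,0)$, and form its hull with all the heavy positive observations. Every point of this hull has middle block at most $y$, coordinatewise. The middle block of a negative observation is either $\mathbf 1$ or a different vector of the same weight as $y$. So the hull is a pattern.

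It follows that every positive observation is covered by a pattern with at least $H+1$ observations. Consequently, no maximum positive pattern contains a literal of $x_i$. The same argument, with the coordinatewise order reversed, applies to negative patterns. No maximum pattern separates a hidden pair, and Corollary 4.2 applies. □

**Remark 5.2.** The small constant $2^{-12}$ is not essential. Give the hidden points total mass $0.3$, each heavy family mass $0.34$, and each anchor mass $0.01$. Let $m\to\infty$ with $m=o(D)$. With probability $1-o(1)$, a given pair is missed, both anchors are drawn, and each sign has $(0.34-o(1))m$ distinct heavy observations and at most $(0.3+o(1))m$ distinct light ones. The same proof and Lemma 4.1 then give expected error at least $0.15-o(1)$.

The exponent $n/2$ cannot be improved. The proof uses a form of dependent random choice [9].

**Theorem 5.3.** *Let the target have a DNF with at most $s$ terms, where $s\ge1$. For each $X\in T$, let $P_X$ be any pattern of largest coverage among those covering $X$. There is an absolute constant $C$ such that, under every distribution, the theory $\bigvee_{X\in T}P_X$ has expected error at most $\varepsilon$ whenever*
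$$m\ge2^{\,n/2+C\sqrt n\,\log_2(2sn/\varepsilon)}.$$

**Proof.** Put
$$\theta=\frac{\varepsilon}{8sn},\qquad \ell=\lceil\sqrt n\,\rceil,\qquad\Delta=\theta m\,8^{-n/\ell},\qquad R=\lceil4n\theta^{-\ell}\rceil.$$
Call a pattern *large* if it covers at least $\theta m$ points of $T$. Call a subcube *wide* if it has at least $\Delta$ points.

If $P_X$ is not large, then $X$ lies in a term of the target that covers fewer than $\theta m$ points of $T$. There are at most $s\theta m$ such $X$.

The number of $\ell$-tuples from $T$ whose hull is not wide is at most $3^n\Delta^\ell\le(\theta m)^\ell/2$. Since $|T|\le m$, the hull of a uniformly random $\ell$-tuple is wide and contained in a given large pattern with probability at least $\theta^\ell/2$. Draw $R$ tuples independently. The probability that some large pattern contains no wide hull of a drawn tuple is at most $3^ne^{-2n}<1$. Hence there are at most $R$ wide subcubes such that every large pattern contains one of them.

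A disjunction of terms that all contain a given subcube does not depend on the free variables of that subcube. Over all wide subcubes, there are at most $2^n\cdot2^{2^n/\Delta}$ functions with this property. Our theory is a disjunction of at most $R$ such functions and at most $s\theta m$ further terms. It thus belongs to a set $\mathcal H$, independent of the sample, with
$$\ln|\mathcal H|\le s\theta mn\ln4+R\Bigl(n+\frac{2^n}{\Delta}\Bigr)\le\frac{\varepsilon m}4+Rn+\frac{R\,8^{n/\ell}}{\theta}\cdot\frac{2^n}m.$$
Each of $R$, $n$, $8^{n/\ell}$, $1/\theta$ and $1/\varepsilon$ is $2^{O(\sqrt n\log(2sn/\varepsilon))}$. For $C$ large enough, the right-hand side is at most $\varepsilon m-1$, and Lemma 3.1 applies. □

**Corollary 5.4.** *For every fixed non-elementary $g$ and fixed $\varepsilon\le2^{-12}$, we have $m_{\mathrm{maximum}}(g,n,\varepsilon)=2^{n/2+o(n)}$.*

## 6. A sharp threshold for independent attributes

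We now assume that the $N=n-k$ irrelevant attributes are, as a block, independent of the relevant ones. They then carry no information about the label. Their joint distribution $\rho$ is arbitrary. "With high probability" (w.h.p.) means with probability tending to $1$ as $N\to\infty$, uniformly in $\rho$. Put
$$q^*=\frac{(\ln2)^2N}{\ln N}.$$

The distribution in part (b) of the next lemma is that of a Bloom filter [2]. Part (a) shows that no distribution does better. Its first-moment estimate is the one used by Mézard and Toninelli [15] in group testing, where related high-probability results were obtained in [6].

**Lemma 6.1.** *For every $\eta\in(0,1)$ there is $c>0$ with the following properties. Here $K$ denotes the hull of a given number of independent draws from a distribution $\rho$ on $\{0,1\}^N$.*

(a) *For every $\rho$, if there are at least $(1+\eta)q^*$ draws, then $\rho(K)\ge N^{-1+c}$ w.h.p.*

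(b) *There is a $\rho$, depending only on $N$ and $\eta$, such that if there are at most $(1-\eta)q^*$ draws, then $\rho(K)\le N^{-1-c}$ w.h.p.*

**Proof.** (a) Put $q=(1+\eta/2)q^*$. A Poisson variable of mean $q$ is w.h.p. below $(1+\eta)q^*$, and hulls grow with the number of draws. We may therefore use a Poisson number of draws, of mean $q$. The numbers of occurrences of different points are then independent. A point $Y$ lies in $K$ exactly when every literal true at $Y$ is true at some draw.

Call a literal *rare* if its $\rho$-probability is below $p_0=2\ln N/q=O(\ln^2N/N)$. For large $N$ there are at most $N$ rare literals. Any other literal is false at all the draws with probability at most $N^{-2}$. So w.h.p. each non-rare literal is true at some draw.

Let $R(Y)$ be the set of rare literals true at $Y$. Call $Y$ *ordinary* if $|R(Y)|\le\ln^3N$. Since $\mathbb E|R(Y)|\le Np_0=O(\ln^2N)$, the ordinary points have total mass $\gamma=1-o(1)$. Let $\rho'$ be $\rho$ conditioned on these points, and let $p_v\le2p_0$ be the $\rho'$-probability of a rare literal $v$.

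Say that $Y$ is *caught* if each literal of $R(Y)$ is true at some ordinary draw. Let $M$ be the $\rho'$-mass of the caught points. Then $\rho(K)\ge\gamma M$ w.h.p.

Increasing events in a product space are positively correlated [12]. This fact and Jensen's inequality give
$$\alpha:=\mathbb EM\ \ge\ \mathbb E_{Y\sim\rho'}\prod_{v\in R(Y)}\bigl(1-e^{-\gamma qp_v}\bigr)\ \ge\ \exp\Bigl(\sum_{v:\,p_v>0}p_v\ln\bigl(1-e^{-\gamma qp_v}\bigr)\Bigr).$$
For $t>0$, the function $-t\ln(1-e^{-t})$ has maximum value $(\ln2)^2$, attained at $t=\ln2$. Therefore, for some $c=c(\eta)>0$ and all large $N$,
$$\alpha\ge\exp\Bigl(-\frac{(\ln2)^2N}{\gamma q}\Bigr)=N^{-1/(\gamma(1+\eta/2))}\ge N^{-1+2c}.$$

It remains to show that $M$ is concentrated. The second moment $\mathbb EM^2$ is the probability that two independent points $Y,Y'\sim\rho'$ are both caught. Expose $Y$ and all the ordinary draws that share a rare literal with $Y$. This determines whether $Y$ is caught. Given $Y$, the number of exposed draws is Poisson with mean at most $2qp_0\ln^3N=4\ln^4N$. For large $N$, it exceeds $\ln^5N$ with probability at most $N^{-3}$.

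Suppose it does not exceed $\ln^5N$. Then $Y'$ shares a rare literal with an exposed draw with probability at most $2p_0\ln^8N=o(\alpha)$. If it shares none, it can only be caught by the unexposed draws. Given $Y$, these are independent of the exposed draws and form the restriction of the Poisson sample to a subset of the cube. They catch $Y'$ with probability at most $\alpha$. Hence
$$\mathbb EM^2\le\alpha(\alpha+o(\alpha))+N^{-3}=(1+o(1))\alpha^2.$$
By Chebyshev's inequality, $M\ge\alpha/2$ w.h.p., and (a) follows.

(b) Let $d=\lfloor\ln N/((1-\eta)\ln2)\rfloor$. To draw from $\rho$, choose $d$ coordinates uniformly and independently, set them to $1$, and set the others to $0$.

All the draws together make at most $N\ln2$ choices. The number of coordinates ever chosen has mean at most $(1/2+o(1))N$. Its variance is at most $N$, since the corresponding indicators are negatively correlated. Every point of $K$ vanishes outside the chosen coordinates. Thus w.h.p.
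$$\rho(K)\le(1/2+o(1))^d=N^{-1/(1-\eta)+o(1)},$$
which proves (b), after decreasing $c$ if necessary. □

**Theorem 6.2.** *Fix $\eta\in(0,1)$, a function $g$, a distribution $\pi$ of full support on $\{0,1\}^k$, and a prime implicant $P\ne g$ of $g$. Draw $m$ points $(x,y)$ from $\pi\times\rho$, and label them by $g(x)$. Put $m^*=q^*/\pi(P)$.*

(i) *For every $\rho$, if $m\ge(1+\eta)m^*$, then w.h.p. $P$ is a strong pattern.*

(ii) *There is a $\rho$, depending only on $N$ and $\eta$, such that if $m\to\infty$ and $m\le(1-\eta)m^*$, then w.h.p. no strong positive pattern has its coverage contained in $P$.*

**Proof.** W.h.p. every $x\in\{0,1\}^k$ occurs $(1+o(1))\pi(x)m$ times. Condition on $x$-parts with this property. The $y$-parts remain independent draws from $\rho$. We apply Lemma 6.1 with $\eta/2$ in place of $\eta$.

(i) Let $K$ be the hull of the $y$-parts of the draws covered by $P$. Then $[\mathrm{Cov}(P)]=P\times K$, and $\rho(K)\ge N^{-1+c}$ w.h.p. Each false point $b$ of $g$ is drawn $\Omega(N/\ln N)$ times, with $y$-parts independent of $K$. So w.h.p. $F$ meets $\{b\}\times K$ for every such $b$.

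Let $X\in T\setminus\mathrm{Cov}(P)$. The $x$-part of $[\mathrm{Cov}(P)\cup\{X\}]$ is a subcube properly containing the prime implicant $P$, and so it contains a false point $b$. This hull contains $\{b\}\times K$ and therefore meets $F$. By [10, Theorem 4.8], $P$ is strong.

(ii) Take $\rho$ from Lemma 6.1(b). Since $P\ne g$, some positive draw lies outside $P$; let $X$ be the first one. Let $K$ be the hull of the $y$-parts of $X$ and of the draws covered by $P$. These number at most $(1-\eta/2)q^*$, so $\rho(K)\le N^{-1-c}$ w.h.p.

There are $o(N)$ negative draws, and their $y$-parts are independent of $K$. W.h.p. none of these lies in $K$. Then $[\mathrm{Cov}(P)\cup\{X\}]$ is a pattern whose coverage properly contains $T\cap P$, which proves (ii). □

**Corollary 6.3.** *Let the target be $x_1\oplus x_2$, where $(x_1,x_2)$ is uniform and independent of the other $N$ attributes. Fix $\eta\in(0,1)$, and put $m^*=4(\ln2)^2N/\ln N$.*

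(i) *There is a learner using strong patterns which, for every $\rho$ and every $m\ge(1+\eta)m^*$, has error $0$ w.h.p.*

(ii) *For a suitable $\rho$, if $m\to\infty$ and $m\le(1-\eta)m^*$, then w.h.p. every classifier built from strong patterns has error exactly $1/2$.*

**Proof.** (i) Every other copy of the exclusive-or has error $1/2$. So w.h.p. the target is the only copy that agrees with the sample. By Theorem 6.2(i), w.h.p. its two prime implicants form a strong theory. The learner returns this theory when both conditions hold, and a constant otherwise.

(ii) Apply Theorem 6.2(ii) to the two prime implicants of the target and to the two of its negation. A pattern containing a literal of $x_1$ or $x_2$ has its coverage inside one of these four terms. Hence w.h.p. no strong pattern contains such a literal. Every classifier built from strong patterns is then a function of $y$ alone, while the label is a uniform bit independent of $y$. □

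**Remark 6.4.** For numerical data no special distribution is needed. Let the irrelevant attributes be $N$ independent continuous variables, binarized at all thresholds, so that hulls are bounding boxes. A fresh point lies in the bounding box of $q$ others with probability $((q-1)/(q+1))^N\le e^{-2N/(q+1)}$. With this estimate in place of Lemma 6.1(b), the same proof gives the conclusion of Corollary 6.3(ii) whenever $m\to\infty$ and $m\le(1-\eta)8N/\ln N$.

## 7. Conclusions

Table 2 summarizes the distribution-free results. In its last column, the bound $\Theta(n)$ also holds for spanned, strong prime and strong spanned patterns.

Table 2. Sample complexity for a fixed target and a fixed error $\varepsilon\le2^{-12}$

| Type of patterns | Constant, term or clause | Any other target |
|---|---|---|
| Prime | $O(\log n)$ | $O(\log n)$ |
| Strong | $O(\log n)$ | $\Theta(n)$ |
| Maximum | $O(\log n)$ | $2^{n/2+o(n)}$ |

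These bounds are compatible with the experiments of [10]. Those experiments compare theories grown from minterms, on data sets with at most 16 original attributes. Our bounds compare the best learner of each type as the number of irrelevant attributes grows. They show that the observed advantage of strong patterns cannot become a general guarantee through any refinement of the evidential preference that selects among strong patterns, or through any choice of weights.

The lower bounds do not apply to procedures that discard attributes before generating patterns, such as the selection of a support set in [5]. Nor do they cover patterns computed on selected subsets of the observations, or patterns allowed to cover both signs. They give a mathematical reason for selecting attributes first. After restriction to a smallest set of attributes distinguishing $T$ from $F$, every theory depends on at most $k$ attributes, and satisfies the bound of Theorem 3.2(i).
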